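# Orthonormal Systems for Stable Summation and a Balancing Theorem for Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

We show that for every seminorm $N$ on the real $n\times n$ matrices some orthogonal matrix $U$ satisfies $N(U)\le C\kappa(N)/\sqrt n$, with an absolute constant $C$. Here $\kappa(N)$ is the infimum of the radii of those $N$-balls which carry a probability density with Fisher information matrix at most the identity. Consequently, one orthogonal matrix can meet any number of norm constraints without logarithmic loss, provided the linear maps defining them jointly obey Bessel's inequality.

We apply this to uniform recovery from noisy coefficients. Suppose the uniform norm has $\kappa=O(2^{j\sigma})$ on the $j$th dyadic block of an orthonormal system. Rotations inside the blocks then give a system with $\|\psi_k\|_\infty=O(k^{\sigma-1/2})$, for which smoothness $\mu>\sigma$ yields the accuracy $\delta^{(\mu-\sigma)/\mu}$. The noise may range over a prescribed class generated by Bessel families, and may have as much energy as white noise. Both orders are optimal if the Nikolskii constants of the blocks are of order $2^{j\sigma}$.

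*Key Words:* orthogonal series; stable summation; bounded orthonormal systems; discrepancy; Fisher information.

## 1. INTRODUCTION

Let $\{\varphi_k\}$ be a system of bounded real functions on $[0,1]$, orthonormal with respect to a probability measure. We denote by $W_2^\mu$ the space of sums $y=\sum y_k\varphi_k$ with $\|y\|_\mu^2:=\sum k^{2\mu}y_k^2<\infty$. Such a function is to be recovered in the uniform norm from the data

$$y_{\delta,k}=y_k+\delta\xi_k,\qquad k=1,2,\dots. \tag{1}$$

A summation method $T_n^a(y_\delta):=\sum_{k\le n}\alpha_k^ny_{\delta,k}\varphi_k$ has *degree* $\lambda>0$ if

$$|1-\alpha_k^n|\le C(k/n)^\lambda,\qquad 1\le k\le n. \tag{2}$$

The letters $C,c$ stand for positive constants whose values may change.

Mathé and Pereverzev [15] asked for the actual degree of ill-posedness of this problem, and examined the belief that it is governed by the growth of $\|\varphi_k\|_\infty$. For $\|\varphi_k\|_\infty\asymp k^\beta$, $\mu>\beta+\frac12$ and $\|\xi\|_{l_2}\le1$ they obtained the accuracy

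$$\delta^{(\mu-\beta-1/2)/\mu}. \tag{3}$$

They also found that the Haar system, which has $\beta=\frac12$, performs as well as the trigonometric one.

This suggests treating the system as something to be chosen. Put

$$D_j:=\{k:\ 2^j\le k<2^{j+1}\},\qquad V_j:=\operatorname{span}\{\varphi_k,\ k\in D_j\},\qquad j\ge0.$$

We call $\{\psi_k\}$ *equivalent* to $\{\varphi_k\}$ if $\{\psi_k,\ k\in D_j\}$ is an orthonormal basis of $V_j$ for every $j$. Equivalent systems generate the same spaces $W_2^\mu$, with norms differing by a factor of at most $2^\mu$. How slowly can an equivalent system grow, and how large a class of noise can it withstand?

Within a block, both questions ask for an orthogonal matrix satisfying many convex constraints. A random matrix pays a logarithmic factor for their number. Our main result removes this factor for a wide class of constraints, by means of the following quantity.

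Let $H$ be a finite-dimensional Euclidean space. For $u\in W^{1,2}(H)$ with $\int u^2=1$, the Fisher information matrix of the density $u^2$ is $\mathcal I(u):=4\int\nabla u\,\nabla u^T$. We define the *Fisher radius* of a seminorm $N$ on $H$ as

$$\kappa(N):=\inf\{r>0:\ \text{some such }u\text{ vanishes outside }\{N\le r\}\text{ and has }\mathcal I(u)\le I\}.$$

Euclidean norms, including the Hilbert–Schmidt norm of matrices, are written $|\cdot|$, and operator norms $\|\cdot\|$. The letter $g$ denotes a standard Gaussian vector.

Let $L_i$ be linear maps from $\mathbb R^{n\times n}$ to Euclidean spaces $H_i$, with $\sum_i|L_iX|^2\le|X|^2$. Let $N_i$ be any seminorms on $H_i$. Theorem 3.1 and Proposition 2.1 provide one orthogonal matrix $U$ with

$$N_i(L_iU)\le\frac{C\,\kappa(N_i)}{\sqrt n}\le\frac{9C\,\mathbf EN_i(g)}{\sqrt n}\qquad\text{for all }i, \tag{4}$$

where $C$ is absolute.

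EXAMPLE 1.1. A finite or countable family of vectors $b$ is a *Bessel family* if $\sum_b\langle b,x\rangle^2\le|x|^2$ for all $x$. By (4), for every Bessel family of matrices $A_i$ there is an orthogonal $U$ with

$$\sup_i|\operatorname{tr}(A_i^TU)|\le C/\sqrt n.$$

If the $A_i$ form an orthonormal basis, Parseval's identity shows that no bound below $1/\sqrt n$ is possible. Matrices of rank one give the following special case: any two Parseval frames of $\mathbb R^n$, however redundant, can be rotated against each other so that all mutual inner products are $O(n^{-1/2})$.

We turn to earlier work. For a general seminorm, the best bound known to us comes from a Haar distributed matrix, for which $\mathbf EN(U)\le C\,\mathbf EN(g)/\sqrt n$; see Marcus and Pisier [13]. For the largest entry this gives $\sqrt{(\log n)/n}$. Random rotations have recently been used to select bases for sampling recovery in [6].

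Bounded orthonormal systems were constructed by Olevskii [17], Bourgain [3], Shiffman [19], and Marzo and Ortega-Cerdà [14]. Complete bounded bases are now known for homogeneous holomorphic polynomials [7, 23], for holomorphic sections [21], and for spherical harmonics on $S^d$, $d\ge3$ [9]. These results bound each basis element separately, in the uniform norm, and concern particular spaces. In (4) the norms are arbitrary, and a constraint may involve the whole basis. Remark 4.1 shows that the latter feature matters for summation.

For signs in place of orthogonal matrices, the corresponding results are those of Spencer [20] and Banaszczyk [2], and the recent solution of the Komlós problem; see [1, 8]. The idea of measuring a convex body by densities which are supported in it and react little to translations comes from that subject. We recall it from Guo, Fang and Lu [8]. None of these results on signs is used below.

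Sections 2 and 3 contain the proof of (4). Section 4 treats stable summation, and Section 5 verifies its hypotheses for concrete systems.

## 2. THE FISHER RADIUS

Clearly $\kappa$ is monotone and positively homogeneous in $N$. We begin with four further properties.

PROPOSITION 2.1. *Let $N$ be a seminorm on $H$.*

(a) $N(x)\le\kappa(N)|x|$ *for all $x$.*

(b) $\kappa(N)\le9\,\mathbf EN(g)$.

(c) *If $H=H_1\oplus\dots\oplus H_m$ is an orthogonal sum and $N(x)=\max_iN_i(x_i)$, then $\kappa(N)\le\max_i\kappa(N_i)$.*

(d) *If $F$ is Euclidean and $L:F\to H$ is linear, then $\kappa(N\circ L)\le2\|L\|\,\kappa(N)$.*

*In particular, the norm of $l_\infty^m$ has Fisher radius at most $8$ for every $m$.*

*Proof.* Call $u$ admissible for $r$ if it is as in the definition of $\kappa$.

(a) Let $u$ be admissible for $r$, and let $|\langle f,\cdot\rangle|\le N$. Integration by parts gives

$$|f|^2=-2\int\langle f,x\rangle\,u\,\partial_fu\,dx\le2r\|\partial_fu\|_2\le r|f|.$$

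Thus $|f|\le r$, and $N$ is the supremum of such functionals.

(b) We may assume $w:=\mathbf EN(g)>0$. Each $f$ as above has $\sqrt{2/\pi}\,|f|\le w$. Hence $\chi:=(1-N/(4w))_+$ has Lipschitz constant at most $\frac13$. Also $\mathbf E\chi(g)\ge\frac34$.

Let $v$ be $\chi$ times the square root of the Gaussian density. Then $\|v\|_2\ge\frac34$, and $\|\partial_ev\|_2\le\frac13+\frac12$ for unit vectors $e$. Therefore $\mathcal I(v/\|v\|_2)\le(20/9)^2I$. Dilation by $20/9$ gives a function admissible for $80w/9$.

(c) Take the tensor product of admissible functions $u_i$. Its Fisher matrix is block diagonal, since $\int u_i\nabla u_i=0$.

(d) First let $L$ be the inclusion of a subspace $F\subset H$, and let $u$ be admissible for $r$. For $y\in F^\perp$ let $z(y)$ be the point of least Euclidean norm in $\{x\in F:N(x+y)\le r\}$, or $0$ if this set is empty. Put

$$v(x):=\Big(\int_{F^\perp}u(x+z(y)+y)^2\,dy\Big)^{1/2},\qquad x\in F.$$

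Then $\int v^2=1$, and $v(x)=0$ if $N(x)>2r$. For $e\in F$ the triangle inequality in $L_2(F^\perp)$ yields

$$\|v(\cdot+te)-v\|_2\le\|u(\cdot+te)-u\|_2\le|t|\,\|\partial_eu\|_2.$$

So $v$ belongs to $W^{1,2}(F)$ and is admissible for $2r$.

In general we may assume $\|L\|=1$. The map $x\mapsto(Lx,(I-L^TL)^{1/2}x)$ embeds $F$ isometrically into $H\oplus F$. By (c), the seminorm $(h,x)\mapsto N(h)$ has Fisher radius at most $\kappa(N)$, and the first case applies.

The last assertion follows from (b) and (c), because $9\sqrt{2/\pi}<8$. ∎

A Gaussian vector may lie outside the ball $\{N\le C\kappa(N)\}$ with overwhelming probability. We shall nevertheless map it into such a ball, keeping its concentration and nearly all of its covariance. We use the following published facts.

* The positive first Dirichlet eigenfunction of the Laplacian on a bounded open convex set is log-concave (Brascamp and Lieb [4]). By a linear substitution the same holds for $-\operatorname{div}(A\nabla)$, with $A$ a positive definite matrix.
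* A probability measure with a log-concave density relative to the standard Gaussian measure is the image of that measure under a $1$-Lipschitz gradient of a convex function (Caffarelli [5]).
* A Lipschitz function $f$ satisfies Poincaré's inequality $\operatorname{Var}f(g)\le\mathbf E|\nabla f(g)|^2$. If $f$ is $1$-Lipschitz, then $\mathbf Ee^{t(f(g)-\mathbf Ef(g))}\le e^{t^2/2}$ for all real $t$. See [11].

THEOREM 2.1. *Let $0<\varepsilon<\frac12$ and $r>\kappa(N)/\sqrt\varepsilon$. There is an odd $1$-Lipschitz map $\Theta:H\to H$ such that $N(\Theta(x))\le r$ for all $x$, and*

$$(1-2\varepsilon)I\le\mathbf E\,\Theta(g)\Theta(g)^T\le I. \tag{5}$$

*Proof.* Let $\mathcal C$ be the set of odd $1$-Lipschitz maps with $N\circ\Theta\le r$, and put $\Gamma(\Theta):=\mathbf E\,\Theta(g)g^T$. The set $\Gamma(\mathcal C)$ is convex. It is compact by the Arzelà–Ascoli theorem and dominated convergence. We claim that

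$$\max_{\Theta\in\mathcal C}\operatorname{tr}(A\Gamma(\Theta))\ge1-\varepsilon \tag{6}$$

for each positive definite $A$ of trace one.

By dilating an admissible function we obtain one which vanishes outside $\{N\le r'\}$ and has Fisher matrix at most $\varepsilon'I$, for some $r'<r$ and $\varepsilon'<\varepsilon$. Cut it off far away, mollify and normalize. For large $R$ this gives $u_0\in C_c^\infty(K)$ with $\mathcal I(u_0)\le\varepsilon I$, where $K:=\{x:N(x)<r,\ |x|<R\}$.

Let $u$ be the normalized positive first Dirichlet eigenfunction of $-\operatorname{div}(A\nabla)$ on $K$, extended by zero. It is log-concave, and

$$\operatorname{tr}(A\mathcal I(u))\le\operatorname{tr}(A\mathcal I(u_0))\le\varepsilon.$$

Let $X$ have density $u^2$ and be independent of $g$. The conditional law $\pi_y$ of $g$, given that $Y:=X+g$ equals $y$, has density proportional to $u(y-z)^2e^{-|z|^2/2}$. The gradient of this function in $z$ has integral zero. Hence

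$$\mathbf E[g\mid Y]=-\mathbf E\big[(2\nabla u/u)(X)\mid Y\big].$$

By Jensen's inequality the covariance of $\mathbf E[g\mid Y]$ is at most $\mathcal I(u)$. We obtain $\mathbf E\operatorname{Cov}(\pi_Y)\ge I-\mathcal I(u)$, a form of the van Trees inequality. We may therefore fix $y$ with $\operatorname{tr}(A\operatorname{Cov}(\pi_y))\ge1-\varepsilon$.

Let $S$ be Caffarelli's map for $\pi_y$. It takes its values in $y-\overline K$, and its Jacobian is symmetric with $0\le\nabla S\le I$ almost everywhere. Poincaré's inequality and Gaussian integration by parts give

$$\operatorname{Cov}(\pi_y)\le\mathbf E(\nabla S(g))^2\le\mathbf E\nabla S(g)=\Gamma(S).$$

The odd part $\Theta(x):=\frac12(S(x)-S(-x))$ takes its values in $\overline K$. So it belongs to $\mathcal C$, and $\Gamma(\Theta)=\Gamma(S)$. This proves (6).

By continuity, (6) extends to positive semidefinite $A$ of trace one. The minimax theorem now yields a single $\Theta\in\mathcal C$ with $\mathbf E\langle\Theta(g),e\rangle\langle g,e\rangle\ge1-\varepsilon$ for all unit vectors $e$. The Cauchy–Schwarz inequality gives the lower bound in (5). The upper bound is Poincaré's inequality, since $\mathbf E\Theta(g)=0$. ∎

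## 3. BALANCING ORTHOGONAL MATRICES

We shall start from a small multiple of the identity and raise the Gram matrix $X^TX$ to $I$ in stages. Each stage costs the square root of the amount by which the Gram matrix is raised. This plan follows Nash's construction of $C^1$ isometric embeddings [16]. The use of small random steps within a subspace is familiar from discrepancy theory [12]. The next proposition describes one stage.

PROPOSITION 3.1. *Let $n\ge1200$, and let $N$ be a seminorm on $\mathbb R^{n\times n}$ with $\kappa(N)\le1$. Suppose that $0<h\le s$ and $\|X^TX-sI\|\le h/3$. Then there is a matrix $\widetilde X$ with*

$$\|\widetilde X^T\widetilde X-(s+h)I\|\le h/6,\qquad N(\widetilde X-X)\le C\sqrt{h/n},$$

*where $C$ is absolute.*

*Proof.* Put $Q:=(s+h)I-X^TX$ and $B:=Q^{1/2}$. The spectrum of $Q$ lies in $[2h/3,4h/3]$. Let $m$ be a large absolute integer, to be fixed below, and set

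$$\eta:=\Big(\frac{24h}{mn}\Big)^{1/2},\qquad\tau:=\frac{60n}h.$$

Choose a $\frac14$-net $\mathcal M$ of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Every symmetric matrix $R$ satisfies $\|R\|\le2\max_{x\in\mathcal M}|\langle Rx,x\rangle|$; see [22, Chap. 4].

We construct $X_0=X,X_1,\dots,X_m$ with $N(X_{i+1}-X_i)\le41\eta$, such that the errors $R_i:=X_i^TX_i-X^TX-\frac imQ$ obey

$$\sum_{x\in\mathcal M}\cosh\big(\tau\langle R_ix,x\rangle\big)\le9^ne^{2ni/m}. \tag{7}$$

This holds for $i=0$. For every $i\le m$, inequality (7) implies

$$\|R_i\|\le\frac2\tau\log\big(2\cdot9^ne^{2n}\big)\le\frac{10n}\tau=\frac h6. \tag{8}$$

Thus $\widetilde X:=X_m$ will have the required properties, with $C=41\sqrt{24m}$.

Suppose that $X_i$ has been found for some $i<m$. We have

$$X_i^TX_i=\Big(1-\frac im\Big)X^TX+\frac im(s+h)I+R_i.$$

By (8), the spectrum of this matrix lies in $[s/2,13s/6]$. Hence $M:=B(X_i^TX_i)^{-1}B$ is positive definite with condition number below $9$. In particular $\|M\|\le9\operatorname{tr}M/n$.

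On the space of skew-symmetric matrices, with the Hilbert–Schmidt norm, define the linear map

$$\Delta(Z):=\Big(\frac2{m\operatorname{tr}M}\Big)^{1/2}(X_i^T)^{-1}BZB.$$

The matrix $X_i^T\Delta(Z)$ is skew-symmetric. Consequently the cross terms cancel in

$$(X_i+\Delta(Z))^T(X_i+\Delta(Z))=X_i^TX_i+\Delta(Z)^T\Delta(Z). \tag{9}$$

From $\|(X_i^T)^{-1}B\|^2=\|M\|$ and $\|B\|^2\le4h/3$ we get $|\Delta(Z)|\le\eta|Z|$.

Let $G$ be a standard Gaussian vector in the skew-symmetric matrices. Its entries above the diagonal are independent with variance $\frac12$, so that $\mathbf E\,G^TMG=\frac12((\operatorname{tr}M)I-M)$. It follows that

$$\Big(1-\frac9n\Big)\frac Qm\le\mathbf E\,\Delta(G)^T\Delta(G)=\frac1m\Big(Q-\frac{BMB}{\operatorname{tr}M}\Big)\le\frac Qm. \tag{10}$$

Proposition 2.1(d) gives $\kappa(N\circ\Delta)\le2\eta$. Apply Theorem 2.1 to $N\circ\Delta$, with $\varepsilon=1/400$ and $r=41\eta$. The random matrix $W:=\Delta(\Theta(G))$ then always satisfies $N(W)\le41\eta$. It remains to show that $X_{i+1}:=X_i+W$ satisfies (7) for some realization.

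Fix $x\in\mathcal M$ and put $f:=|Wx|$. The map $Z\mapsto|\Delta(Z)x|^2$ is a nonnegative quadratic form. Hence (5) and (10) give $\mathbf Ef^2\le4h/(3m)\le n\eta^2$, and

$$\Big|\mathbf Ef^2-\frac{\langle Qx,x\rangle}m\Big|\le\Big(2\varepsilon+\frac9n\Big)\frac{4h}{3m}\le\frac h{60m}=\frac n{\tau m}. \tag{11}$$

Moreover, $f$ is an $\eta$-Lipschitz function of $G$. Thus $\zeta:=(f-\mathbf Ef)/\eta$ satisfies $\mathbf Ee^{t\zeta}\le e^{t^2/2}$. The resulting Gaussian tail bound, together with $e^z\le1+z+z^2e^{|z|}$, yields

$$\mathbf Ee^{t(\zeta^2-\mathbf E\zeta^2)}\le e^{Ct^2},\qquad|t|\le\tfrac18.$$

Now write

$$f^2-\mathbf Ef^2=2\eta(\mathbf Ef)\zeta+\eta^2(\zeta^2-\mathbf E\zeta^2).$$

If $\tau\eta^2\le\frac1{16}$, the Cauchy–Schwarz inequality gives

$$\mathbf Ee^{\pm\tau(f^2-\mathbf Ef^2)}\le\exp\big(C_1(\tau\eta^2)^2n\big),$$

with an absolute $C_1$. Since $\tau\eta^2=1440/m$, we can fix the absolute integer $m$ so that $\tau\eta^2\le\frac1{16}$ and $C_1(\tau\eta^2)^2\le1/m$. In combination with (11) this shows

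$$\mathbf E\exp\Big(\pm\tau\Big(f^2-\frac{\langle Qx,x\rangle}m\Big)\Big)\le e^{2n/m}.$$

By (9), the expression in the inner parentheses equals $\langle(R_{i+1}-R_i)x,x\rangle$. Therefore the expectation of the sum in (7), at index $i+1$, is at most $e^{2n/m}$ times its value at index $i$. Some realization does not exceed this expectation, and the induction is complete. ∎

We can now prove the balancing theorem.

THEOREM 3.1. *There is an absolute constant $C$ such that the following holds for all $n\ge1$.*

1. One seminorm: *For every seminorm $N$ on $\mathbb R^{n\times n}$ there is an orthogonal matrix $U$ with*
$$N(U)\le C\kappa(N)/\sqrt n.$$

2. Many constraints: *Let $L_i:\mathbb R^{n\times n}\to H_i$ be finitely or countably many linear maps into finite-dimensional Euclidean spaces, with $\sum_i|L_iX|^2\le|X|^2$ for all $X$. For any seminorms $N_i$ on $H_i$ there is an orthogonal matrix $U$ with*
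$$N_i(L_iU)\le C\kappa(N_i)/\sqrt n\qquad\text{for all }i.$$

*Proof.* If $\kappa(N)=0$, then $N=0$ by Proposition 2.1(a). So we may assume $\kappa(N)=1$, which gives $N(I)\le\sqrt n$. For $n<1200$ we take $U=I$.

Otherwise choose an integer $p$ with $2^p\ge n^2$. Let $h_0,h_1,\dots$ be the sequence

$$2^{-p},\ 2^{-p+1},\ \dots,\ \tfrac18,\ \tfrac14,\ \tfrac14,\ \tfrac18,\ \tfrac1{16},\ \dots,$$

and put $s_0:=2^{-p}$ and $s_{k+1}:=s_k+h_k$. Then

$$h_k\le s_k,\qquad h_{k+1}\ge h_k/2,\qquad s_k\to1,\qquad\sum_k\sqrt{h_k}\le4.$$

Start from $X^{(0)}:=\sqrt{s_0}\,I$, for which $N(X^{(0)})\le1/\sqrt n$. Because $h_k/6\le h_{k+1}/3$, Proposition 3.1 can be applied indefinitely. It produces matrices with

$$\|(X^{(k)})^TX^{(k)}-s_kI\|\le h_k/3,\qquad N(X^{(k)})\le(1+4C)/\sqrt n.$$

This sequence is bounded. Each of its limit points is orthogonal and proves assertion 1.

For a finite family in assertion 2, discard the zero seminorms and put $N(X):=\max_iN_i(L_iX)/\kappa(N_i)$. Proposition 2.1(c) and (d) give $\kappa(N)\le2$, so assertion 1 applies. The countable case follows from the compactness of the orthogonal group. ∎

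COROLLARY 3.1. *Let $N$ be a seminorm on an $n$-dimensional Euclidean space $V$, and let $\mathcal B$ be a Bessel family in $\mathbb R^n$. Then $V$ has an orthonormal basis $\psi_1,\dots,\psi_n$ with*

$$N\Big(\sum_kb_k\psi_k\Big)\le C\kappa(N)/\sqrt n,\qquad b\in\mathcal B.$$

*Proof.* Identify $V$ with $\mathbb R^n$ and take $L_bX:=Xb$. Bessel's inequality, applied to the rows of $X$, gives $\sum_b|Xb|^2\le|X|^2$. Let the $\psi_k$ be the columns of $U$. ∎

COROLLARY 3.2. *Let $P_i:\mathbb R^n\to\mathbb R^{d_i}$ and $Q_j:\mathbb R^n\to\mathbb R^{d'_j}$ be countable families of linear maps with $\sum P_i^TP_i\le I$ and $\sum Q_j^TQ_j\le I$. Then some orthogonal $U$ satisfies*

$$\|P_iUQ_j^T\|\le C\sqrt{(d_i+d_j')/n}\qquad\text{for all }i,j.$$

*Proof.* We have $\sum_{i,j}|P_iXQ_j^T|^2\le|X|^2$. A standard Gaussian $d\times d'$ matrix has expected operator norm at most $\sqrt d+\sqrt{d'}$; see [22, Chap. 7]. Now use (4). ∎

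*Remark 3.1.* When $\mathcal B$ consists of the coordinate vectors, Corollary 3.1 is sharp for two classes of seminorms.

* If $N(x)=|Sx|$, every orthonormal basis has $\sum N(\psi_k)^2=|S|^2\ge\kappa(N)^2/81$.
* For any $N$, every orthonormal basis has $\sum N(\psi_k)^2\ge\max_{|x|=1}N(x)^2$. So the bound is also sharp whenever Proposition 2.1(a) is sharp up to a constant.

We do not claim a matching lower bound for every seminorm.

## 4. SYSTEMS FROM CLASS $(F^\sigma)$

We return to the recovery problem. Let $\kappa_j$ be the Fisher radius of $\|\cdot\|_\infty$ on $(V_j,\|\cdot\|_2)$, and let

$$\Lambda_j:=\max_{f\in V_j,\ \|f\|_2=1}\|f\|_\infty=\sup_t\Big(\sum_{k\in D_j}\varphi_k(t)^2\Big)^{1/2}$$

be the Nikolskii constant of the block. Both numbers are the same for equivalent systems. Integration in $t$ and Proposition 2.1 give

$$2^{j/2}\le\Lambda_j\le\kappa_j\le9\,\mathbf E\Big\|\sum_{k\in D_j}g_k\varphi_k\Big\|_\infty. \tag{12}$$

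Thus, up to a constant, $\kappa_j$ lies between the amplification of $l_2$ noise and that of white noise. A system will be said to be of class $(F^\sigma)$ if

$$\kappa_j\le C2^{j\sigma},\qquad j\ge0. \tag{$F^\sigma$}$$

By (12), necessarily $\sigma\ge\frac12$. We first bound the error for exact data.

PROPOSITION 4.1. *For a system of class $(F^\sigma)$, smoothness $\mu>\sigma$, a method of degree $\lambda>\mu-\sigma$, and $n=2^J-1$, we have*

$$\Big\|y-\sum_{k\le n}\alpha_k^ny_k\varphi_k\Big\|_\infty\le C2^{-J(\mu-\sigma)}\|y\|_\mu.$$

*Proof.* The component of $y$ in $V_j$ has $L_2$ norm at most $2^{-j\mu}\|y\|_\mu$. By (2) and (12), the left-hand side is at most

$$C\|y\|_\mu\Big(\sum_{j<J}2^{-\lambda(J-j)}2^{-j(\mu-\sigma)}+\sum_{j\ge J}2^{-j(\mu-\sigma)}\Big).$$

Both sums are geometric and of the required order. ∎

To describe the noise, prescribe for each $j$ a finite Bessel family $\mathcal B_j\subset\mathbb R^{D_j}$. Let $\mathcal B_j'$ be its union with the coordinate vectors. We denote by $\Xi$ the set of all sequences $\xi$ such that

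$$(\xi_k)_{k\in D_j}\in2^{j/2}\operatorname{conv}(\pm\mathcal B_j'),\qquad j\ge0. \tag{13}$$

By the Cauchy–Schwarz inequality, $\Xi$ contains the unit ball of $l_2$. It also contains sequences with $\sum_{k\le n}\xi_k^2\asymp n$, which is the energy of white noise. One gross error of size $2^{j/2}$ in every block is an example.

EXAMPLE 4.1. Periodic interference of unknown frequency can be included. Let $q:=8\cdot2^j$ and $\theta_r:=2\pi r/q$. Take for $\mathcal B_j$ the vectors

$$q^{-1/2}(\cos k\theta_r)_{k\in D_j},\qquad q^{-1/2}(\sin k\theta_r)_{k\in D_j},\qquad1\le r\le q.$$

They form a Bessel family, by discrete orthogonality. For $x\in\mathbb R^{D_j}$, Bernstein's inequality gives

$$\sup_\theta\Big|\sum_kx_ke^{ik\theta}\Big|\le2\max_r\Big|\sum_kx_ke^{ik\theta_r}\Big|\le8\cdot2^{j/2}\max_{b\in\mathcal B_j}|\langle b,x\rangle|.$$

By separation, every block of the form $\xi_k=\frac18\cos(k\theta+\vartheta)$ satisfies (13).

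THEOREM 4.1. *Let $\{\varphi_k\}$ be of class $(F^\sigma)$. Prescribe a noise class $\Xi$ as in (13) and a summation method of degree $\lambda>0$.*

1. Upper bounds: *There is an equivalent system $\{\psi_k\}$ with*
$$\|\psi_k\|_\infty\le Ck^{\sigma-1/2},\qquad\sup_{\xi\in\Xi}\Big\|\sum_{k\in D_j}\xi_k\psi_k\Big\|_\infty\le C2^{j\sigma}. \tag{14}$$
*Take the data (1) and the sums $T_n^a$ with respect to this system. For all $\sigma<\mu<\sigma+\lambda$ and $0<\delta\le1$, the choice $n=2^J-1\asymp\delta^{-1/\mu}$ gives*
$$\sup_{\|y\|_\mu\le1}\ \sup_{\xi\in\Xi}\|y-T_n^a(y_\delta)\|_\infty\le C\delta^{(\mu-\sigma)/\mu}. \tag{15}$$
*The system does not depend on $\mu$ or $\delta$.*

2. Lower bounds: *Suppose in addition that $\Lambda_j\ge c2^{j\sigma}$ for all $j$. Then every equivalent system has*
$$\max_{k\in D_j}\|\psi_k\|_\infty\ge c2^{j(\sigma-1/2)}.$$
*For every equivalent system, $\mu>\sigma$ and $\delta\le2^{-\mu}$, every recovery method has worst case error at least $c\delta^{(\mu-\sigma)/\mu}$ over $\|y\|_\mu\le1$. This holds already for $\|\xi\|_{l_2}\le1$.*

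*Proof.* Fix $j$ and write $n_J:=2^J-1$. Enlarge $\mathcal B_j'$ by the vectors

$$2^{\lambda(J-j)/2}\big((1-\alpha_k^{n_J})b_k\big)_{k\in D_j},\qquad b\in\mathcal B_j',\quad J>j.$$

By (2) we have $|1-\alpha_k^{n_J}|\le C2^{-\lambda(J-j)}$ on $D_j$. So the squared inner products of $x$ with the members of the enlarged family sum to at most

$$2|x|^2+C\sum_{J>j}2^{-\lambda(J-j)}|x|^2\le C|x|^2,$$

uniformly in $j$.

After scaling this family by a constant, we apply Corollary 3.1. It gives an orthonormal basis of $V_j$ with $\|\sum_{k\in D_j}b_k\psi_k\|_\infty\le C2^{j(\sigma-1/2)}$ for each member $b$ of the enlarged family. This proves (14). Writing $\alpha=1-(1-\alpha)$ and using convexity, we also obtain

$$\sup_{\xi\in\Xi}\Big\|\sum_{k\in D_j}\alpha_k^{n_J}\xi_k\psi_k\Big\|_\infty\le C2^{j\sigma},\qquad J>j.$$

Sum over $j<J$ and apply Proposition 4.1 to $\{\psi_k\}$. The total error is at most $C(2^{-J(\mu-\sigma)}+\delta2^{J\sigma})$, which yields (15).

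The first lower bound follows from $\Lambda_j^2\le\sum_{k\in D_j}\|\psi_k\|_\infty^2$. For the second, take the largest $j$ with $\delta2^{(j+1)\mu}\le1$. Choose $f\in V_j$ with $\|f\|_2=\delta$ and $\|f\|_\infty=\delta\Lambda_j$. Then $\|f\|_\mu\le1$, and both $f$ and $-f$ produce zero data under noise of $l_2$ norm one. On one of them any method errs by at least $\delta\Lambda_j\ge c\delta^{1-\sigma/\mu}$. ∎

Thus, whenever $\kappa_j\asymp\Lambda_j\asymp2^{j\sigma}$, the belief discussed in [15] is correct in the following form. The exact order of accuracy is (3), where $\beta$ is the least exponent for which some equivalent system has $\|\psi_k\|_\infty=O(k^\beta)$. This least exponent is attained.

*Remark 4.1.* Uniform boundedness alone does not give (15). Take $\varphi_k(t)=\sqrt2\cos\pi kt$ and the noise of Example 4.1. The functions $\pm\frac\delta8\sum_{k\in D_j}\varphi_k$ can both produce zero data. They lie in the unit ball of $W_2^\mu$ for a suitable $2^j\asymp\delta^{-1/(\mu+1/2)}$. Hence no method based on this system achieves a better order than

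$$\delta^{(\mu-1/2)/(\mu+1/2)}.$$

By Theorem 5.1 below, an equivalent system attains $\delta^{(\mu-1/2)/\mu}$.

*Remark 4.2.* One cannot replace $\kappa_j$ by $\Lambda_j$ in $(F^\sigma)$. Realize on $[0,1]$ independent random vectors, the $j$th being uniform on the sphere of radius $2^{j/2}$ in $\mathbb R^{D_j}$. Their coordinates form an orthonormal system with $\Lambda_j=2^{j/2}$. Yet every $f\in V_j$ with $\|f\|_2=1$ has $\|f\|_\infty=2^{j/2}$, so no equivalent system is uniformly bounded.

## 5. SYSTEMS OBEYING A BERNSTEIN INEQUALITY

Unless a weight is mentioned, the underlying measure is now Lebesgue measure. The next estimate bounds the Fisher radius without any information on individual basis functions.

PROPOSITION 5.1. *Let $V$ be a finite-dimensional space of absolutely continuous functions on $[0,1]$. Suppose that $\|f'\|_2\le R\|f\|_2$ on $V$, where $R\ge1$. Then the Fisher radius of $\|\cdot\|_\infty$ on $(V,\|\cdot\|_2)$ is at most $C\sqrt R$.*

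*Proof.* Divide $[0,1]$ into $\lceil R\rceil$ intervals $E$ of equal length $h$. On each of them take the Haar system, normalized in $L_2(E)$ and including the constant function $\chi_E$. Consider the functionals $\langle f,\chi_E\rangle$ and $h\langle f',\chi\rangle$, where $\chi$ runs through all these Haar functions. Their squares sum to at most

$$\|f\|_2^2+h^2\|f'\|_2^2\le2\|f\|_2^2.$$

Let $S(f)$ be the supremum of their absolute values.

Fix $t\in E=[t_0,t_0+h]$. At each level $l\ge0$ at most one Haar function has $\int_{t_0}^t\chi\ne0$, and this integral is at most $\frac12(h2^{-l})^{1/2}$ in modulus. For the constant function the integral is at most $h^{1/2}$. Expanding $f'$, we obtain $|f(t)-f(t_0)|\le3h^{-1/2}S(f)$. The mean of $f$ over $E$ is at most $h^{-1/2}S(f)$ in modulus. Hence

$$\|f\|_\infty\le7h^{-1/2}S(f).$$

In particular, $S$ is a norm on $V$. Since $V$ is finite-dimensional, the norms of our functionals tend to zero, so finitely many of them determine $S$. Proposition 2.1 gives $\kappa(S)\le16\sqrt2$, and the assertion follows. ∎

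THEOREM 5.1. *Let $\{\varphi_k\}$ be an orthonormal system of absolutely continuous functions such that*

$$\|f'\|_2\le C2^j\|f\|_2,\qquad f\in V_j,\quad j\ge0. \tag{16}$$

*Then both parts of Theorem 4.1 hold with $\sigma=\frac12$. In particular, there is an equivalent system which is uniformly bounded and satisfies*

$$\sup_{\theta\in\mathbb R}\Big\|\sum_{k\in D_j}e^{ik\theta}\psi_k\Big\|_\infty\le C2^{j/2},\qquad j\ge0.$$

*Proof.* Proposition 5.1 and (12) give $\kappa_j\asymp\Lambda_j\asymp2^{j/2}$. For the last assertion apply (14) with the noise class of Example 4.1. ∎

*Remark 5.1.* Condition (16) holds for every orthonormal system in which $\varphi_k$ is a trigonometric polynomial of degree $O(k)$, and for the cosine system of Remark 4.1.

It also holds for the Dirichlet eigenfunctions of $f\mapsto-(pf')'$, where $p$ is measurable and bounded above and away from zero. Indeed, the min-max principle bounds the $k$th eigenvalue by $Ck^2$, so that $\int p\,(f')^2\le C4^j\|f\|_2^2$ on $V_j$.

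For the Legendre polynomials, Markov's inequality in $L_2$ [10] allows $R=C4^j$ in Proposition 5.1. Their values at an end point give $\Lambda_j\ge c2^j$. So both parts of Theorem 4.1 apply with $\sigma=1$.

*Remark 5.2.* Let $w\ge c>0$ be a probability density, and orthonormalize the trigonometric system in $L_2(w)$. The identity from $L_2(w)$ to $L_2$ has norm at most $c^{-1/2}$. By Propositions 2.1(d) and 5.1, the resulting system is of class $(F^{1/2})$. Hence $L_2(w)$ has a uniformly bounded orthonormal basis of trigonometric polynomials with $\deg\psi_k\le k$. By contrast, the orthonormal polynomials on the circle for such a weight can be unbounded, as Rakhmanov [18] showed in disproving Steklov's conjecture.

*Remark 5.3.* For the Haar system, $V_j$ consists of step functions on $2^{j+1}$ equal intervals. On these step functions the uniform norm is $2^{(j+1)/2}$ times the $l_\infty$ norm in an orthonormal coordinate system. Thus $\kappa_j\asymp\Lambda_j\asymp2^{j/2}$, and the least growth exponent is $\beta=0$. This accounts for the agreement with the trigonometric system observed in [15].

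## REFERENCES

1. E. Akbas and S. Sra, Boolean small-ball inequalities for discrepancy theory, arXiv:2609.20785.
2. W. Banaszczyk, Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, *Random Structures Algorithms* **12** (1998), 351–360.
3. J. Bourgain, Applications of the spaces of homogeneous polynomials to some problems on the ball algebra, *Proc. Amer. Math. Soc.* **93** (1985), 277–283.
4. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.* **22** (1976), 366–389.
5. L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* **214** (2000), 547–563; erratum, **225** (2002), 449–450.
6. F. Dai, J. Ran, and V. N. Temlyakov, Basis selection, universal sampling discretization, and sampling recovery, arXiv:2611.10402.
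7. F. Gonçalves, J. P. Ferreira, and M. Radziwiłł, Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere, arXiv:2610.14160.
8. S. Guo, E. X. Fang, and J. Lu, Vector balancing and directional total variation, preprint, 2026 (cited from memory).
9. M. He, P. Wang, F. Zhang, and Z. Zhu, Uniformly bounded real spherical harmonic bases in dimensions three and higher, arXiv:2611.41316.
10. E. Hille, G. Szegő, and J. D. Tamarkin, On some generalizations of a theorem of A. Markoff, *Duke Math. J.* **3** (1937), 729–739.
11. M. Ledoux, "The Concentration of Measure Phenomenon," Amer. Math. Soc., Providence, RI, 2001.
12. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* **44** (2015), 1573–1582.
13. M. B. Marcus and G. Pisier, "Random Fourier Series with Applications to Harmonic Analysis," Princeton Univ. Press, Princeton, NJ, 1981.
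14. J. Marzo and J. Ortega-Cerdà, Uniformly bounded orthonormal polynomials on the sphere, arXiv:1405.5417.
15. P. Mathé and S. V. Pereverzev, Stable summation of orthogonal series with noisy coefficients, *J. Approx. Theory* **118** (2002), 66–80.
16. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* **60** (1954), 383–396.
17. A. M. Olevskii, "Fourier Series with Respect to General Orthogonal Systems," Springer-Verlag, New York, 1975.
18. E. A. Rakhmanov, On Steklov's conjecture in the theory of orthogonal polynomials, *Mat. Sb.* **108** (1979), 581–608.
19. B. Shiffman, Uniformly bounded orthonormal sections of positive line bundles on complex manifolds, arXiv:1404.1508.
20. J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* **289** (1985), 679–706.
21. J. Sun, Uniformly bounded orthonormal bases of holomorphic sections, arXiv:2612.40884.
22. R. Vershynin, "High-Dimensional Probability," Cambridge Univ. Press, Cambridge, UK, 2018.
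23. P. Wang, F. Zhang, and Z. Zhu, Rudin's problem on uniformly bounded homogeneous orthonormal bases, arXiv:2610.29946.
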